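# The Calibration Cost of Dependence in Online Out-of-Distribution Detection with Log-Concave Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Zou & Liu (2025) give two guarantees for their g-LOND algorithm: false discovery rate (FDR) control under arbitrary dependence, and a vanishing false positive rate (FPR) in a sparse location model. The first concerns empirical p-values, while the second assumes exact p-values. We determine how many calibration examples a detector needs in order to have both. We require FDR control for every log-concave in-distribution law. We measure the FPR in the sparse model with log-concave noise, $n$ tests, outlier fraction $n^{-\beta}$ and signal strength $r>\beta$.

If the test scores are independent or positively dependent (PRDS), one calibration example suffices. If they may be arbitrarily dependent, the critical number is $n^{\theta^*}$ for an explicit $\theta^*\in(0,\beta)$, which equals $(\sqrt r-\sqrt{r-\beta})^2$ for Gaussian noise. For $\beta<1/2$ and FDR levels below $1/2$, we also find the critical exponent for streams of $n^\kappa$ independent episodes, for every $\kappa\in[0,1]$. The lower bounds hold for all detectors, including offline ones. The matching detectors are online and randomized, and the one for episodes is tuned to the model.

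## 1. Introduction

A deployed classifier must recognize out-of-distribution (OOD) inputs as they arrive. These inputs are often dependent, as with the frames of one drive or the transactions of one day. The law of an in-distribution (ID) score is also unknown, and must be learned from a finite calibration set.

Ma, Zou & Liu (2025) treat this task as online multiple testing. Their Theorem 4.5 gives FDR control for g-LOND with arbitrarily dependent empirical p-values. Their Theorem 5.3 states that the FPR, the fraction of OOD examples that are missed, tends to zero. The latter result assumes that the ID law is known, so the size of the calibration set does not appear in it. This leaves a question: *how much calibration data does any detector need to have both guarantees?*

Without a restriction on the ID law, about $n^\beta$ examples are needed even for independent streams (Remark 5.3). We therefore require validity only for log-concave ID laws, which include the Gaussian and Laplace examples of Ma et al. When the ID law is known, protection against dependence costs only logarithmic factors in the testing levels. We show that when it is unknown, the cost in calibration data is polynomial. Our contributions, for the sparse model with log-concave noise, are as follows.

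- (1) Under arbitrary dependence, we find the critical calibration exponent. Below it, no detector is asymptotically better than random guessing. Above it, a randomized g-LOND with extrapolated p-values has vanishing FPR without knowing the model. For generalized Gaussian noise we also find the optimal risk inside the transition (Theorem 5.5).
- (2) For $\beta<1/2$ and levels below $1/2$, we find the critical exponent when dependence is confined to $n^\kappa$ independent episodes (Theorem 5.6). The stream now carries information about the ID tail, and the exponent solves a one-dimensional variational problem. The detector that attains it uses the model parameters.
- (3) For independent or PRDS scores, one calibration example suffices (Theorem 5.1). The polynomial costs in (1) and (2) are therefore caused by dependence.

## 2. Related Work

**FDR Control.** LOND is due to Javanmard & Montanari (2015). Zrnic et al. (2021) study online testing under positive and local dependence. Xu & Ramdas (2024) run LOND on e-values and introduce the randomization that we use. Xu et al. (2026) improve these procedures through closure and compound e-values. These works take valid p-values or e-values as given. For a known null, the boundary $r=\beta$ is established by Arias-Castro & Chen (2017), and in the online setting by Chen & Arias-Castro (2017). Abraham et al. (2024) find the sharp risk at that boundary.

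**Unknown Null Distributions.** Bates et al. (2023) and Mary & Roquain (2022) analyze the Benjamini–Hochberg procedure with empirical p-values. The latter paper is closest to ours. It shows that this procedure needs about $n/(\alpha k)$ calibration examples when $k$ alternatives are detectable, and proves a distribution-free lower bound for general procedures. Roquain & Verzelen (2022) study unknown location and scale for independent data. Their lower bounds decompose one mixture in two ways. We use this idea too, and add a dependent perturbation that hides the part of the null law that does not fit under the mixture.

**Tail Extrapolation.** Hanson & Koopmans (1964) and Barlow & Proschan (1966) use an increasing hazard rate to obtain tolerance limits beyond the sample range. Our extrapolated p-value applies their comparison with the exponential law to the tail statistic of Weissman (1978). Pasche et al. (2025) extrapolate conformal scores by extreme value approximations. Our one-example detector uses the idea behind confidence intervals from one observation (Edelman, 1990). To our knowledge, the effect of dependence on the required calibration size has not been determined before.

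## 3. Preliminaries

### 3.1. Out-of-Distribution Detection

We fix a score function and choose its sign so that large scores suggest OOD. A *stream* consists of random scores $T_1,\dots,T_n$ and a fixed set $\mathcal H_0$ of ID indices, with $T_i\sim Q$ for every $i\in\mathcal H_0$. The remaining indices form $\mathcal H_1$, and $n_1=|\mathcal H_1|$. The set $\mathcal H_0$ and the laws of the OOD scores are unrestricted. The calibration scores $Y_1,\dots,Y_m$ are i.i.d. from $Q$ and independent of the stream.

A *detector* maps the scores and independent randomness to a set $\mathcal R$ of indices declared OOD. It is *online* if its decision on $i$ does not use later test scores. With ID as the positive class,

$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{n_1\vee1}.$$

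### 3.2. Dependence Classes

In each class below, $Q$ ranges over all laws with a log-concave density.

**Definition 3.1.**

- $\mathcal D_{\rm arb}$ contains all streams.
- $\mathcal D_L$ contains the streams whose consecutive *episodes* of $L$ scores are independent random vectors. The last episode may be shorter. Thus $\mathcal D_n=\mathcal D_{\rm arb}$.
- $\mathcal D_+$ contains the PRDS streams (Benjamini & Yekutieli, 2001). For these, $\mathbb P(T\in\mathcal A\mid T_i=x)$ is nondecreasing in $x$ for every $i\in\mathcal H_0$ and every increasing set $\mathcal A$. Independent streams are included.

We write $\mathrm{FDR}^*(\mathcal D)$ for the supremum of a detector's FDR over $\mathcal D$.

Let $\Psi_Q(x)=Q(x,\infty)$ and $H_Q=-\log\Psi_Q$. The function $H_Q$ is convex, because a log-concave density has a log-concave survival function (Bagnoli & Bergstrom, 2005). If $Y\sim Q$, then $H_Q(Y)$ is standard exponential.

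### 3.3. Randomized LOND Algorithm

Fix $\gamma_i\propto 1/(i\log^2(i+1))$ with $\sum_{i\ge1}\gamma_i=1$. Let $f(x)=x(2+\log(1/x))^2/2$. This function is increasing on $(0,1]$ and satisfies $\int_0^1dx/f(x)=1$, so it lies in the class $\mathcal F_2$ of Ma et al.

**Definition 3.2.** Let $w_i\ge0$ be a function of the calibration set and $T_1,\dots,T_i$. Let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of the data. *Randomized LOND* at level $\alpha\in(0,1)$ rejects $i$ if

$$\xi_i\le\alpha w_i\,(D(i-1)+1),$$

where $D(i-1)$ counts the earlier rejections.

Taking $w_i=\gamma_i/f(p_i)$ and replacing each $\xi_i$ by 1 gives g-LOND.

### 3.4. Two Calibrated Algorithms

**Algorithm 1 (extrapolated g-LOND).** Let $m\ge2$ and $k=\min\{m-1,\lceil\log^2m\rceil\}$. Order the calibration scores as $Y_{(1)}>\dots>Y_{(m)}$ and put $S=\sum_{j\le k}(Y_{(j)}-Y_{(k+1)})$. Define

$$p(x)=\begin{cases}\dfrac{1+\max\{k,\ |\{j:Y_j\ge x\}|\}}{m+1},&x\le Y_{(1)},\\[2mm] \dfrac{k+1}{m+1}\Big(1+\dfrac{x-Y_{(k+1)}}{S}\Big)^{-k},&x>Y_{(1)}.\end{cases}$$

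Run randomized LOND with $w_i=\gamma_i/f(p(T_i))$.

**Algorithm 2 (one-example LOND).** Let $Y$ be a single calibration score, and let $N_i(a)=1+|\{l<i:T_l>a\}|$. Run randomized LOND with

$$w_i=\frac12\sum_{j\ge1}\gamma_j\,e^{\alpha j/2}\,\gamma_{N_i(j^2|Y|)}\,\mathbf 1\{T_i>(j+1)^2|Y|\}.$$

Neither algorithm uses the horizon or any model parameter.

## 4. FDR Control of the Algorithms

Both algorithms rest on one lemma. Its first part is the argument of Xu & Ramdas (2024).

**Lemma 4.1.** *Conditionally on the data, randomized LOND has the following properties.*

1. *The expected FDP is at most $\alpha\sum_{i\in\mathcal H_0}w_i$.*
2. *If $K\ge1$ and $\alpha w_i\ge1/K$ for all $i$ in a set $I$, then the expected number of accepted indices in $I$ is at most $K(1+\log K)$.*

**Theorem 4.2.** *For every $n$, Algorithm 1 has $\mathrm{FDR}^*(\mathcal D_{\rm arb})\le\alpha$, and Algorithm 2 has $\mathrm{FDR}^*(\mathcal D_+)\le\alpha$.*

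Appendix A.1 contains both proofs.

## 5. Asymptotic FPR and the Calibration Cost

### 5.1. Analytical Framework

Let $P$ be a fixed law with a log-concave density $\psi$ and survival function $\Psi$. We assume that $P$ is generalized Gaussian-like, meaning that

$$-\log\Psi(x)\sim x^\lambda/\lambda\quad\text{as }x\to\infty,\qquad\lambda>1.$$

Fix $0<\beta<r<1$ and put

$$\varepsilon=n^{-\beta},\qquad c_n=(\lambda\log n)^{1/\lambda},\qquad\mu=c_nr^{1/\lambda}.$$

In the *sparse model*, each index is OOD independently with probability $\varepsilon$, and $T_i=Z_i+\mu\mathbf 1\{i\in\mathcal H_1\}$. The $Z_i$ and the calibration scores are i.i.d. from $P$, and $Z$ denotes a further draw. This is the mixture form of the model of Ma et al. Each test score has density

$$g=(1-\varepsilon)\psi+\varepsilon\psi(\cdot-\mu).$$

From now on, $\mathbb E[\mathrm{FPR}]$ refers to this model, while $\mathrm{FDR}^*$ refers to a whole class. In all lower bounds the detector may be offline and may know the model.

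### 5.2. Positive Dependence

**Theorem 5.1.** *For every fixed $\alpha$, Algorithm 2 has $\mathbb E[\mathrm{FPR}]\to0$. With $m=0$, every detector has $2\,\mathrm{FDR}^*(\mathcal D_+)+\mathbb E[\mathrm{FPR}]\ge1-o(1)$.*

See Appendix A.2 for the proof. At levels below $1/2$, one calibration example is thus necessary and sufficient on $\mathcal D_+$.

### 5.3. A General Lower Bound

**Lemma 5.2.** *Let $h$ be a log-concave function with $0<\int h<\infty$, and let $Q$ have density $h/\int h$. Put*

$$A=\{x:h(x)\ge g(x)\},\qquad\delta=\frac{\int(h-g)_+}{\int h}.$$

*Then every detector satisfies*

$$c\,\mathrm{FDR}^*(\mathcal D_L)+\mathbb E[\mathrm{FPR}]\ \ge\ \mathbb P(\mu+Z\in A)-\lceil n/L\rceil\,\delta-m\,\mathrm{TV}(P,Q)-(1-\varepsilon)^n$$

*with $c=2$. If $h\ge(1-\varepsilon)\psi$, the bound holds with $c=1$.*

The proof, in Appendix A.3, relabels the scores in $A$ as ID. The mass of $h$ that does not fit under $g$ is placed in episodes that occur with probability $\delta$.

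**Remark 5.3.** Suppose that validity is required for all continuous ID laws. The same proof with $h=g$ gives $\mathrm{FDR}^*+\mathbb E[\mathrm{FPR}]\ge1-m\varepsilon-o(1)$, using only independent streams. Conversely, empirical p-values suffice when $m\ge n^\theta$ for some $\theta>\beta$ (Appendix A.5, Step 1). The distribution-free exponent is therefore $\beta$, in agreement with Mary & Roquain (2022).

### 5.4. The Critical Exponent

Let $m=n^{\theta+o(1)}$ with $0<\theta<\beta$, and let $L=n^{1-\kappa+o(1)}$ with $0\le\kappa\le1$. For a slope $\sigma\ge\sigma_0(\theta):=\lambda\theta^{1-1/\lambda}$, put

$$\ell_\sigma(y)=\theta+\sigma(y-\theta^{1/\lambda}),\qquad y_\sigma=\theta^{1/\lambda}+\frac{(\kappa-\theta)_+}{\sigma}.$$

Define

$$\Gamma(\theta,\kappa)=\min_{\sigma\ge\sigma_0(\theta)}\Big\{\ell_\sigma(r^{1/\lambda})+\big(y_\sigma^\lambda-(\kappa\vee\theta)\big)_+\Big\},\tag{1}$$

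$$\theta^*(\kappa)=\sup\{\theta\in(0,\beta):\Gamma(\theta,\kappa)\le\beta\},\qquad\sup\emptyset=0.$$

To interpret (1), write a score as $c_ny$, so that the noise has tail $n^{-y^\lambda}$. The calibration set reveals the ID law up to $y=\theta^{1/\lambda}$. Beyond this point, a log-concave law can have tail $n^{-\ell_\sigma(y)}$. Its mass beyond $y_\sigma$ can be hidden in rare episodes. Its mass before $y_\sigma$ is masked by the model's own tail once the ID examples are made rare enough, and the second term in (1) is the price of this. ID scores can then reach $\mu$ with frequency $n^{-\Gamma}$. If $\Gamma<\beta$, they can account for all the apparent OOD examples.

**Proposition 5.4.**

1. *We have $\Gamma(\theta,\kappa)<\beta$ for $0<\theta<\theta^*(\kappa)$, and $\Gamma(\theta,\kappa)>\beta$ for $\theta^*(\kappa)<\theta<\beta$.*
2. *The exponent $\theta^*(0)$ is the unique root in $(0,\beta)$ of*
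$$\lambda\theta^{1-1/\lambda}r^{1/\lambda}-(\lambda-1)\theta=\beta.$$
*Moreover $\theta^*(\kappa)\le\theta^*(0)$, with equality for $\kappa\le\theta^*(0)$, and $\theta^*(\kappa)=0$ for $\kappa\ge\beta$.*
3. *If $\lambda=2$, then $\theta^*(0)=(\sqrt r-\sqrt{r-\beta})^2$. If also $r\le2\beta$, then $\theta^*(\kappa)>0$ exactly when $\kappa<\beta^2/r$.*

This is proved in Appendix A.4. We can now state the two main results.

**Theorem 5.5 (arbitrary dependence).** *Let $m=n^{\theta+o(1)}$ with $0<\theta<\beta$.*

1. *If $\theta<\theta^*(0)$, every detector has $\mathrm{FDR}^*(\mathcal D_{\rm arb})+\mathbb E[\mathrm{FPR}]\ge1-o(1)$.*
2. *If $\theta>\theta^*(0)$, Algorithm 1 at any level $\alpha\ge1/\log n$ has $\mathbb E[\mathrm{FPR}]\to0$.*
3. *Suppose $\psi(x)\propto e^{-|x|^\lambda/\lambda}$. Put $a_m=(\lambda\log m)^{1/\lambda}$ and $t_n=a_m+(\beta\log n-\log m)/a_m^{\lambda-1}$. Then*
$$\inf_{\rm detectors}\big\{\mathrm{FDR}^*(\mathcal D_{\rm arb})+\mathbb E[\mathrm{FPR}]\big\}=\mathbb P(\mu+Z\le t_n)+o(1),$$
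*and Algorithm 1 with $\alpha=1/\log n$ attains the right side.*

The proof is in Appendix A.5. The value 1 in part 1 is the risk of rejecting everything with probability $\alpha$ and nothing otherwise. Very little dependence is needed for this bound: in the hard streams, the ID scores are i.i.d. given one coin that lands heads with vanishing probability.

**Theorem 5.6 (independent episodes).** *Let $\beta<1/2$, $m=n^{\theta+o(1)}$ with $0<\theta<\beta$, and $L=n^{1-\kappa+o(1)}$ with $0\le\kappa\le1$.*

1. *If $\theta<\theta^*(\kappa)$, every detector has $2\,\mathrm{FDR}^*(\mathcal D_L)+\mathbb E[\mathrm{FPR}]\ge1-o(1)$.*
2. *If $\theta>\theta^*(\kappa)$, there is a randomized online detector, tuned to the model and to $n,m,L$, with $\mathrm{FDR}^*(\mathcal D_L)\to0$ and $\mathbb E[\mathrm{FPR}]\to0$.*

The proof is in Appendix A.6. Part 1 uses streams in which ID examples are rare. It therefore relies on FDR control being required for every $\mathcal H_0$, as it is in Ma et al.

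## 6. Example

Take Gaussian noise with $\beta=0.45$ and $r=0.49$, and an FDR level below $1/2$. Table 1 gives the critical calibration sizes, with powers of $n$ understood up to $n^{o(1)}$.

*Table 1. Calibration size needed for a vanishing FPR.*

| ID laws | Dependence in the stream | Critical size |
|---|---|---|
| All continuous | Independent or arbitrary | $n^{0.45}$ |
| Log-concave | Arbitrary, or at most $n^{0.25}$ episodes | $n^{0.25}$ |
| Log-concave | $n^{0.36}$ episodes | $n^{0.09}$ |
| Log-concave | At least $n^{0.42}$ episodes | $n^{o(1)}$ |
| Log-concave | Independent or PRDS | $1$ |

For the third row, put $\theta=0.09$ and $\kappa=0.36$. The objective in (1) becomes $0.09+0.4\sigma+((0.3+0.27/\sigma)^2-0.36)_+$. It is convex, and its minimum is $0.45$, attained at $\sigma=0.9$.

## 7. Conclusion

We have determined how far the calibration set can shrink while the two guarantees of g-LOND remain attainable for log-concave scores. One example suffices under PRDS, a polynomial number is needed under arbitrary dependence, and formula (1) describes independent episodes. We leave open the episode problem for $\beta\ge1/2$, and the construction of an untuned detector for episodes.

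## A. Proofs

We write "w.h.p." for "with probability tending to one". In the sparse model, $n_1\ge n\varepsilon/2$ w.h.p. The density $\psi$ is bounded, since it is log-concave.

Put $H=-\log\Psi$ and $V=-\log\psi$, and let primes denote right derivatives. As $x\to\infty$,

$$H'(x)\sim V'(x)\sim x^{\lambda-1},\qquad V(x)=H(x)+O(\log x),\qquad V'(x)\le H'(x).\tag{2}$$

To see this, note that the derivative of a convex function lies between its chord slopes on $[(1-\eta)x,x]$ and $[x,(1+\eta)x]$. A convex function asymptotic to $x^\lambda/\lambda$ therefore has derivative asymptotic to $x^{\lambda-1}$. Apply this first to $H$ and then to $V=H-\log H'$. Finally, $V$ lies above its tangent at $x$, so $\Psi(x)\le\psi(x)/V'(x)$, which is the last claim.

### A.1. Proofs of Lemma 4.1 and Theorem 4.2

**Lemma 4.1.** Fix the data. We have

$$\mathrm{FDP}\le\sum_{i\in\mathcal H_0}\frac{\mathbf 1\{i\in\mathcal R\}}{D(i-1)+1}.$$

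Given $\xi_1,\dots,\xi_{i-1}$, the $i$-th term has mean at most $\alpha w_i$. This proves part 1.

For part 2, let $J_d$ count the indices $i\in I$ with $D(i-1)+1=d$. At most one of them is rejected. If $d\le K$, each is rejected with conditional probability at least $d/K$, so $\mathbb EJ_d\le K/d$. If $d>K$, none is accepted. Summing over $d\le K$ gives the bound. $\square$

**Algorithm 1.** Let $T\sim Q$ be independent of the calibration set. We show that $\mathbb P(p(T)\le t)\le t$. If $t\ge(k+1)/(m+1)$, this is the event that the ordinary empirical p-value is at most $t$, and exchangeability gives the bound.

Otherwise write $t=\frac{k+1}{m+1}(1+u)^{-k}$ with $u>0$. The event then says that $T>Y_{(1)}$ and $T-Y_{(k+1)}\ge uS$. Put

$$G=\sum_{j\le k}\big(H_Q(Y_{(j)})-H_Q(Y_{(k+1)})\big).$$

On the event, convexity gives

$$G\le S\,\frac{H_Q(T)-H_Q(Y_{(k+1)})}{T-Y_{(k+1)}}\le\frac{H_Q(T)-H_Q(Y_{(k+1)})}{u}.$$

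By the memoryless property, $G$ is $\mathrm{Gamma}(k,1)$ and independent of $H_Q(Y_{(k+1)})$. Since $H_Q(T)$ is standard exponential,

$$\mathbb P(p(T)\le t)\le\mathbb E\big[\Psi_Q(Y_{(k+1)})\big]\,\mathbb E\big[e^{-uG}\big]=\frac{k+1}{m+1}(1+u)^{-k}=t.$$

As $1/f$ is decreasing, $\mathbb E[1/f(p(T))]\le\int_0^1dx/f(x)=1$. Hence $\sum_{i\in\mathcal H_0}\mathbb Ew_i\le1$, and Lemma 4.1 applies.

**Algorithm 2.** The density of $H_Q(Y)$ is at most 1. So $|H_Q(Y)-H_Q(0)|\ge\alpha/4$ with probability at least $1-\alpha/2$. Fix such a $Y$.

The chord of $H_Q$ between $0$ and $Y$ has slope at least $\alpha/(4|Y|)$, and both endpoints are at most $|Y|$. For $a=j^2|Y|$ and $b=(j+1)^2|Y|$, convexity gives

$$\Psi_Q(b)\le e^{-\alpha j/2}\Psi_Q(a).$$

This also holds, trivially, if $\Psi_Q(a)=0$.

The variable $\gamma_{N_i(a)}$ is a nonincreasing function of the scores. For $i\in\mathcal H_0$, PRDS makes its conditional mean given $T_i=x$ nonincreasing in $x$. Its conditional mean given $T_i>b$ is thus at most its conditional mean given $T_i>a$, whenever the former is defined. Therefore

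$$e^{\alpha j/2}\,\mathbb E\big[\gamma_{N_i(a)}\mathbf 1\{T_i>b\}\big]\le\mathbb E\big[\gamma_{N_i(a)}\mathbf 1\{T_i>a\}\big].$$

The indices with $T_i>a$ have distinct values of $N_i(a)$, so $\sum_i\gamma_{N_i(a)}\mathbf 1\{T_i>a\}\le1$. Summing over $i$ and $j$ gives $\sum_{i\in\mathcal H_0}\mathbb E[w_i\mid Y]\le1/2$. By Lemma 4.1, the FDR is at most $\alpha/2+\alpha/2$. $\square$

### A.2. Proof of Theorem 5.1

Condition on $Y\ne0$ and on labels with $n_1\ge n\varepsilon/2$. Choose $r'\in(\beta,r)$ and put $b=c_n(r')^{1/\lambda}$ and $j=\lfloor\sqrt{b/|Y|}\rfloor-1$.

Since $j^2|Y|\sim b$, the expected number of ID scores above $j^2|Y|$ is at most $n^{1-r'+o(1)}=o(n_1)$. So w.h.p. $N_i(j^2|Y|)\le2n_1$ for all $i\le n$. On this event, every $i$ with $T_i>b$ has

$$\alpha w_i\ge\frac\alpha2\gamma_je^{\alpha j/2}\gamma_{2n_1}\ge\frac{\log^2n}{n_1}$$

for large $n$, because $j$ is of order $(\log n)^{1/(2\lambda)}$. By Lemma 4.1, the expected number of such indices that are accepted is $O(n_1/\log n)$. Also $\mathbb P(\mu+Z\le b)\to0$. These bounds are uniform in the labels, so dominated convergence over $Y$ gives $\mathbb E[\mathrm{FPR}]\to0$.

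Now let $m=0$. Given the labels, the model is an independent stream with ID law $P$. Exchanging the two labels gives an independent stream whose ID law is a shift of $P$. The detector sees the same data in both cases. If it rejects anything, the two FDPs sum to 1. If it rejects nothing and $n_1\ge1$, its FPR is 1. Taking expectations proves the second claim. $\square$

### A.3. Proof of Lemma 5.2

We may assume $\delta<1$. Draw $(T_i,U_i)$ independently and uniformly from $\{(x,u):0<u<g(x)\}$, and draw the calibration scores from $P$. Define two labelings,

$$\mathcal H_0=\{i:U_i\le(1-\varepsilon)\psi(T_i)\},\qquad\mathcal H_0'=\{i:U_i\le h(T_i)\}.$$

The first gives the sparse model. Let FDP and $\mathrm{FDP}'$ be the false discovery proportions under the two labelings.

**Step 1: a pointwise inequality.** Suppose $n_1\ge1$. Let $n_A$ count the indices $i\in\mathcal H_1$ with $T_i\in A$. All of them lie in $\mathcal H_0'$. Suppose the detector rejects $v$ indices of $\mathcal H_0$ and $s$ indices of $\mathcal H_1$, of which $s_A$ have scores in $A$. If $s=0$, then $\mathrm{FPR}=1$. Otherwise,

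$$\frac{v+s_A}{v+s}\ge\frac{s_A}{s}\ge\frac{s_A}{n_1}\ge\frac{n_A}{n_1}-\mathrm{FPR}.$$

The left side is at most $\mathrm{FDP}+\mathrm{FDP}'$. If $h\ge(1-\varepsilon)\psi$, then $\mathcal H_0\subseteq\mathcal H_0'$ and the left side is at most $\mathrm{FDP}'$. Taking expectations,

$$(c-1)\mathbb E[\mathrm{FDP}]+\mathbb E[\mathrm{FDP}']+\mathbb E[\mathrm{FPR}]\ge\mathbb P(\mu+Z\in A)-(1-\varepsilon)^n.\tag{3}$$

Given $\mathcal H_0$, the stream lies in $\mathcal D_L$. Hence $\mathbb E[\mathrm{FDP}]\le\mathrm{FDR}^*(\mathcal D_L)$.

**Step 2: hiding the excess mass.** Given $\mathcal H_0'$, the scores are independent, and those in $\mathcal H_0'$ have density proportional to $\min(h,g)$. For each episode, toss an independent coin with heads probability $\delta$. On heads, replace the episode's scores in $\mathcal H_0'$ by independent draws with density proportional to $(h-g)_+$.

The episodes remain independent, and each score in $\mathcal H_0'$ now has density

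$$\frac{\min(h,g)+(h-g)_+}{\int h}=\frac h{\int h}.$$

Also replace the calibration law by $Q$. Given $\mathcal H_0'$, the result is a stream in $\mathcal D_L$ with a matching calibration set. The two replacements change the joint law by at most $\lceil n/L\rceil\delta+m\,\mathrm{TV}(P,Q)$ in total variation. Therefore

$$\mathbb E[\mathrm{FDP}']\le\mathrm{FDR}^*(\mathcal D_L)+\lceil n/L\rceil\delta+m\,\mathrm{TV}(P,Q).$$

Substituting into (3) proves the lemma. $\square$

### A.4. Proof of Proposition 5.4

We have $\Gamma(\theta,0)=\lambda\theta^{1-1/\lambda}r^{1/\lambda}-(\lambda-1)\theta$. This expression increases strictly on $(0,r)$, tends to 0 as $\theta\to0$, and exceeds $\beta$ at $\theta=\beta$. Also $\Gamma(\theta,\kappa)\ge\Gamma(\theta,0)$, with equality if $\kappa\le\theta$.

Now suppose that $\theta\le\kappa$ and $\Gamma(\theta,\kappa)\le\beta$. Let $\sigma$ attain the minimum in (1), and put $y=y_\sigma$. Then

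$$\Gamma(\theta,\kappa)=\max(\kappa,y^\lambda)+\sigma(r^{1/\lambda}-y).\tag{4}$$

We claim that $y<r^{1/\lambda}$. The convex function $d(x)=x^\lambda-\ell_\sigma(x)$ vanishes at $\theta^{1/\lambda}$ and is positive at $r^{1/\lambda}$. If $y\ge r^{1/\lambda}$, then $d(y)\ge d(r^{1/\lambda})$. This would give $\Gamma\ge\ell_\sigma(r^{1/\lambda})+d(r^{1/\lambda})=r>\beta$, a contradiction. By (4), it follows that $\kappa<\beta$. Together with the first paragraph, this proves part 2.

Next take $0\le\theta_1<\theta$, and let $\sigma_1$ be the slope from $(\theta_1^{1/\lambda},\theta_1)$ to $(y,\kappa)$. It is a weighted average of $\sigma$ and the chord slope of $x^\lambda$ on $[\theta_1^{1/\lambda},\theta^{1/\lambda}]$, with positive weight on the chord. That chord slope lies strictly between $\sigma_0(\theta_1)$ and $\sigma_0(\theta)$. Hence $\sigma_0(\theta_1)<\sigma_1<\sigma$. The slope $\sigma_1$ is thus feasible for $\theta_1$, has the same $y$, and makes (4) strictly smaller.

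Combined with strict monotonicity for $\theta\ge\kappa$, this shows that $\Gamma(\theta,\kappa)\le\beta$ implies $\Gamma(\theta_1,\kappa)<\beta$ for all $\theta_1\in(0,\theta)$. Part 1 follows.

For part 3, the formula for $\theta^*(0)$ solves $2\sqrt{\theta r}-\theta=\beta$. If $0<\kappa<\beta^2/r$, take $\sigma=\sqrt\kappa$. As $\theta\to0$, the objective in (1) tends to $\sqrt{\kappa r}<\beta$, so $\theta^*(\kappa)>0$.

Conversely, suppose $\kappa\ge\beta^2/r$ and $\theta^*(\kappa)>0$. The argument above with $\theta_1=0$ gives $\sigma_1>0$ with

$$\sigma_1\sqrt r+(\kappa^2/\sigma_1^2-\kappa)_+<\beta.$$

Since $r\le2\beta$, we have $\kappa\ge r/4$. The convex function on the left is then minimized at $\sigma_1=\sqrt\kappa$, where it equals $\sqrt{\kappa r}\ge\beta$. This is a contradiction. $\square$

### A.5. Proof of Theorem 5.5

Write $\omega=\log\log n$. For large $a$, let

$$t(a)=a+\frac{\beta\log n-V(a)}{V'(a)}$$

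be the point where the tangent to $V$ at $a$ reaches $\beta\log n$. Suppose that $H(a)=\log m+O(\omega)$. By (2), $V(a)=\log m+O(\omega)$, the slope $V'(a)$ is of order $(\log n)^{1-1/\lambda}$, and

$$t(a)/c_n\to\theta^{1/\lambda}+(\beta-\theta)/\sigma_0(\theta).$$

Thus $t(a)-\mu$ tends to $+\infty$ if $\Gamma(\theta,0)<\beta$, and to $-\infty$ if $\Gamma(\theta,0)>\beta$. Under the assumption of part 3, $V(a)=a^\lambda/\lambda+O(1)$ and $V'(a)=a^{\lambda-1}$. Then $a=a_m(1+O(\omega/\log n))$, and

$$t(a)=t_n\big(1+O(\omega/\log n)\big)=t_n+o(1),$$

because $\lambda>1$.

It therefore suffices to prove two bounds, each for some such sequence $a$. The first is that Algorithm 1 has $\mathbb E[\mathrm{FPR}]\le\mathbb P(\mu+Z\le t(a))+o(1)$. The second is that every detector has $\mathrm{FDR}^*(\mathcal D_{\rm arb})+\mathbb E[\mathrm{FPR}]\ge\mathbb P(\mu+Z\le t(a))-o(1)$.

**Step 1: small p-values are rejected.** Let $x_n$ be deterministic, and suppose that $p(x_n)\le\varepsilon/\log^{10}n$ w.h.p. The function $p$ is nonincreasing. So on this event, every $i\le n$ with $T_i>x_n$ has $\alpha w_i\ge1/K$, where $K$ is of order $n\varepsilon/\log^5n$. Lemma 4.1 gives

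$$\mathbb E[\mathrm{FPR}]\le\mathbb P(\mu+Z\le x_n)+o(1).\tag{5}$$

This step also applies to the ordinary empirical p-value, whose mean at $x_n$ is at most $1/(m+1)+\Psi(x_n)$. Taking $x_n=c_n(r')^{1/\lambda}$ with $\beta<r'<r$ proves the converse claim in Remark 5.3.

**Step 2: the upper bound.** Define $a$ and $a'$ by $\Psi(a)=2(k+1)/m$ and $\Psi(a')=1/(m\log n)$. By (2),

$$V'(a)(a'-a)\le H(a')-H(a)=O(\omega).$$

Let $G$ be as in Appendix A.1, with $Q=P$. By the inequalities of Chebyshev and Markov, w.h.p.

$$a\le Y_{(k+1)}\le Y_{(1)}\le a',\qquad G\le\bar G:=k+\omega\sqrt k.$$

Since $H'\ge V'(a)$ on $[a,\infty)$, it follows that $S\le\bar G/V'(a)$.

Fix $\eta>0$ and put $x_n=t(a)+\eta$ and $\zeta=V'(a)(x_n-a')$. Then

$$\zeta=\beta\log n-\log m+\eta V'(a)+O(\omega).$$

So $\zeta$ is positive, and both $\zeta$ and $\sqrt k$ are of order $\log n$. Using $\log(1+u)\ge u-u^2/2$, we obtain

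$$-\log p(x_n)\ge\log\frac{m+1}{k+1}+k\log\Big(1+\frac\zeta{\bar G}\Big)\ge\beta\log n+\eta V'(a)-O(\omega).$$

As $V'(a)/\omega\to\infty$, inequality (5) applies. Since $\psi$ is bounded, letting $\eta\to0$ gives the upper bound.

**Step 3: the lower bound.** Now define $a$ by $\Psi(a)=1/(m\log n)$. Put $h=\psi$ on $(-\infty,a]$, and

$$h(x)=\psi(a)e^{-V'(a)(x-a)}\quad\text{for }x>a.$$

Then $h$ is log-concave and $h\ge\psi$. By (2), $\int(h-\psi)\le\psi(a)/V'(a)\sim\Psi(a)$. In Lemma 5.2 we therefore have $m\,\mathrm{TV}(P,Q)\to0$ and $\delta\le\varepsilon+\int(h-\psi)\to0$.

Fix $\eta>0$ with $(1+\eta)\theta^{1/\lambda}<r^{1/\lambda}$. The function $\log(h/\psi)$ is nondecreasing on $[a,\infty)$. At $(1+\eta)a$ it is asymptotic to $a^\lambda((1+\eta)^\lambda-1-\lambda\eta)/\lambda$, which tends to infinity. So for large $n$, $h\ge2\psi$ on $[(1+\eta)a,\infty)$. For $a\le x\le t(a)-\eta$, we also have

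$$h(x)\ge\varepsilon e^{\eta V'(a)}\ge2\varepsilon\sup\psi.$$

Hence $A$ contains $[(1+\eta)a,\,t(a)-\eta]$. Since $\mu-(1+\eta)a\to\infty$,

$$\mathbb P(\mu+Z\in A)\ge\mathbb P(\mu+Z\le t(a))-\eta\sup\psi-o(1).$$

Apply Lemma 5.2 with $L=n$ and $c=1$, and let $\eta\to0$. $\square$

### A.6. Proof of Theorem 5.6

The objective in (1) is continuous, and it tends to infinity with $\sigma$ locally uniformly in the other parameters. So $\Gamma$ is continuous in $(\theta,\kappa,r)$.

**Part 1.** By Proposition 5.4, $\Gamma(\theta,\kappa)<\beta$. By continuity, we can choose $\theta'\in(\theta,\beta)$, $\kappa'>\kappa\vee\theta'$, $\sigma>\sigma_0(\theta')$ and $\rho$ such that

$$\rho>(y_\sigma^\lambda-\kappa')_+,\qquad\ell_\sigma(r^{1/\lambda})+\rho<\beta.\tag{6}$$

Here $\ell_\sigma$ and $y_\sigma$ are computed from $(\theta',\kappa')$.

Let $a=c_n(\theta')^{1/\lambda}$ and $s=\sigma\log n/c_n$. Put $h_0=\psi$ on $(-\infty,a]$ and $h_0(x)=\psi(a)e^{-s(x-a)}$ for $x>a$. By (2), $V'(a)\sim\sigma_0(\theta')\log n/c_n$. So $s>V'(a)$ for large $n$, and $h_0$ is log-concave. Moreover,

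$$h_0(c_ny)=n^{-\ell_\sigma(y)+o(1)}\ \text{ uniformly for }y\ge(\theta')^{1/\lambda},\qquad\int|h_0-\psi|\le n^{-\theta'+o(1)}.$$

We apply Lemma 5.2 to $h=n^{-\rho}h_0$ and bound its terms in turn. First, $m\,\mathrm{TV}(P,Q)\le m\int|h_0-\psi|\to0$, since $\theta'>\theta$.

Second, consider the convex function $y^\lambda-\ell_\sigma(y)$ on $[(\theta')^{1/\lambda},y_\sigma]$. Its endpoint values are $0$ and $y_\sigma^\lambda-\kappa'$, so its maximum is less than $\rho$. Uniformly on this interval, $\psi(c_ny)=n^{-y^\lambda+o(1)}$. Hence $h\le(1-\varepsilon)\psi\le g$ on $(-\infty,c_ny_\sigma]$ for large $n$. It follows that

$$\delta\le\Psi_Q(c_ny_\sigma)=n^{-\kappa'+o(1)},$$

and $\lceil n/L\rceil\delta\to0$, since $\kappa'>\kappa$.

Third, for each fixed $x$ we have $h(\mu+x)=n^{-\rho-\ell_\sigma(r^{1/\lambda})+o(1)}$ and $g(\mu+x)=O(n^{-\beta})$. By (6), $\mu+x\in A$ for large $n$. Thus $\mathbb P(\mu+Z\in A)\to1$, which proves part 1.

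**Part 2.** Here $\Gamma(\theta,\kappa)>\beta$. If $\kappa\le\theta$, then $\Gamma(\theta,0)>\beta$, and Theorems 4.2 and 5.5 give the result. If $\kappa>\beta$, merge consecutive episodes into episodes of length $n^{1-\beta+o(1)}$. This enlarges the class, and $\Gamma(\theta,\beta)>\beta$ by Proposition 5.4. So we may assume $\theta<\kappa\le\beta$. Since $\beta<1/2$, we then have $L\varepsilon\to\infty$.

Choose $z\in(\beta^{1/\lambda},r^{1/\lambda})$ close to $r^{1/\lambda}$, and then $\eta>0$ small, so that

$$\kappa':=\kappa-2\eta>\theta,\qquad\sigma_0(\theta)(z-\beta^{1/\lambda})>2\eta,\qquad\Gamma'>\beta+2\eta.\tag{7}$$

Here $\Gamma'$ denotes (1) with $(\kappa,r)$ replaced by $(\kappa',z^\lambda)$.

*Step 1: the detector.* Define $a_1<a_2$ by $m\Psi(a_1)=\log^2n$ and $m\Psi(a_2)=\log n$. The calibration set *passes* if, for $j=1,2$, the number of its scores above $a_j$ lies between $m\Psi(a_j)/2$ and $3m\Psi(a_j)/2$. Put

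$$b=c_nz,\qquad M=\lceil L\varepsilon\log n\rceil,\qquad C(a)=n(\Psi(a)+\varepsilon)\log n.$$

An index $i$ is a *candidate* if:

- $T_i>b$;
- fewer than $M$ earlier scores in its episode exceed $b$; and
- for each integer $a\in[0,b]$, at most $C(a)$ earlier scores in the stream exceed $a$.

Run randomized LOND at level $\alpha=1/\log n$. Set $w_i=n^{\beta+\eta-1}$ if the calibration set passes and $i$ is a candidate, and $w_i=0$ otherwise.

*Step 2: the FPR.* In the sparse model, the calibration set passes w.h.p. By Markov's inequality, the third condition ever fails with probability at most $(b+1)/\log n$, which tends to zero. The first condition excludes $o(n\varepsilon)$ OOD examples in expectation, since $\mu-b\to\infty$. By independence and Markov's inequality, the second excludes at most $n\varepsilon\cdot L(\Psi(b)+\varepsilon)/M=o(n\varepsilon)$ in expectation. Lemma 4.1 with $K=n^{1-\beta-\eta}\log n$ shows that, once the calibration set passes, $o(n\varepsilon)$ candidates are accepted in expectation. Hence $\mathbb E[\mathrm{FPR}]\to0$.

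*Step 3: reduction to counting.* Call $Q$ *regular* if $\Psi_Q(a_j)/\Psi(a_j)\in[1/4,4]$ for $j=1,2$. If $Q$ is not regular, Chebyshev's inequality bounds the probability of passing by $O(1/\log n)$, uniformly in $Q$. The same bound then holds for the FDR.

Let $\nu$ be the expected number of ID candidates. By Lemma 4.1, the FDR is at most $\alpha n^{\beta+\eta-1}\nu$. It remains to show that, for large $n$,

$$\nu\le n^{1-\beta-\eta}\quad\text{for every stream in }\mathcal D_L\text{ with regular }Q.\tag{8}$$

*Step 4: a bound from the episodes.* Fix an integer $a\in[0,b]$ with $\Psi_Q(a)>0$, and write $C=C(a)$. Let episode $e$ contain $q_e$ ID indices, of which $X_e$ have scores above $a$. Put $I_e=\mathbf 1\{X_1+\dots+X_{e-1}\le C\}$, which is independent of episode $e$.

On every outcome, $\sum_eI_e\min(X_e,C)\le2C$. Since $X_e\le q_e$, we have $q_e\min(X_e,C)\ge X_e\min(q_e,C)$, so $\mathbb E\min(X_e,C)\ge\Psi_Q(a)\min(q_e,C)$. Therefore

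$$\sum_e\mathbb E[I_e]\min(q_e,C)\le\frac{2C}{\Psi_Q(a)}.$$

Episode $e$ has no candidates if $I_e=0$, and it never has more than $M$. Its expected number of ID candidates is thus at most

$$\mathbb E[I_e]\min\{M,\,q_e\Psi_Q(b)\}\le\mathbb E[I_e]\min(q_e,C)\Big(\Psi_Q(b)+\frac MC\Big).$$

Summing over the episodes gives

$$\nu\le\frac{2\big(C(a)\Psi_Q(b)+M\big)}{\Psi_Q(a)}.\tag{9}$$

The detector monitors every $a$, so we may choose $a$ according to $Q$.

*Step 5: choosing $a$.* Suppose that (8) fails along a subsequence, with regular laws $Q=Q_n$. Put $\varphi(y)=H_Q(c_ny)/\log n$. Since $\nu\le n\Psi_Q(b)$, we have $\varphi(z)\le\beta+\eta$. So $\varphi$ is finite, continuous and convex on $(-\infty,z]$.

Put $y_0=a_2/c_n$. Then $y_0\to\theta^{1/\lambda}$, and regularity gives $\varphi(y_0)\to\theta$. Regularity also gives

$$H_Q(a_2)-H_Q(a_1)=H(a_2)-H(a_1)+O(1),$$

where $H(a_2)-H(a_1)=\log\log n$. The chord slope of $H_Q$ on $[a_1,a_2]$ is therefore at least $(1-o(1))H'(a_1)$. By (2) and convexity, every chord of $\varphi$ within $[y_0,z]$ has slope at least $\sigma_0(\theta)-o(1)$.

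Let $y$ be the largest point of $[y_0,\beta^{1/\lambda}]$ with $\varphi(y)\le\kappa'$, and take $a=\lfloor c_ny\rfloor$. Then

$$\Psi_Q(a)\ge n^{-\varphi(y)},\qquad C(a)=n^{1-y^\lambda+o(1)},\qquad M=n^{1-\kappa-\beta+o(1)}.$$

Inequality (9) becomes

$$\nu\le n^{1-E+o(1)}+n^{1-\beta-2\eta+o(1)},\qquad E:=y^\lambda+\varphi(z)-\varphi(y).\tag{10}$$

After passing to a further subsequence, one of two cases always holds.

*Case 1: $y=\beta^{1/\lambda}$.* The slope bound and (7) give

$$\liminf E\ge\beta+\sigma_0(\theta)(z-\beta^{1/\lambda})>\beta+2\eta.$$

*Case 2: $\varphi(y)=\kappa'$.* Let $s_n$ be the chord slope of $\varphi$ on $[y_0,y]$. Convexity gives

$$\varphi(y_0)+s_n(z-y_0)\le\varphi(z)\le\beta+\eta.$$

So $s_n$ is bounded, and we may assume that $s_n\to\sigma\ge\sigma_0(\theta)$. Then $y\to y_\sigma$, computed from $(\theta,\kappa')$, and $\ell_\sigma(z)\le\liminf\varphi(z)\le\beta+\eta$. Since $\Gamma'>\beta+2\eta$, the term $(y_\sigma^\lambda-\kappa')_+$ must be positive. Consequently

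$$\liminf E\ge\ell_\sigma(z)+y_\sigma^\lambda-\kappa'\ge\Gamma'>\beta+2\eta.$$

In both cases, (10) gives $\nu\le n^{1-\beta-2\eta+o(1)}$ along the subsequence. This contradicts the failure of (8). $\square$
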